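# Communication Complexity Governs the Worst-Case Predictive Risk of Bayes Model Averaging With Design-Free Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study prediction in regression with standard normal errors, where the regression function lies in a given list of functions bounded by one. Risk is the worst case over the list and over the distribution of the explanatory variable. We ask how well a Bayes model average can do when its prior and working likelihood are arbitrary but do not depend on the design. Under the logarithmic score, the answer is determined by $S(\varepsilon)$, the one-way randomized communication complexity of evaluating a member of the list to within $\varepsilon$. The sample size beyond which the excess risk can be kept at order $\varepsilon^2$ is $(1+S(\varepsilon))/\varepsilon^2$, up to logarithmic factors and constant factors in $\varepsilon$. Some such average is uniformly consistent if and only if a rescaled Gaussian process prior is. Regression stumps fail this test, although model selection is uniformly consistent for them. For a list of quadratic forms in $d\times d$ matrices, selection reaches a fixed small risk with $O(\log d)$ observations, while every such average needs at least of order $\sqrt d/\log d$. The consistency criterion and both separations also hold for squared error, under restrictions on the prior and likelihood.

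**Keywords:** Bayes model averaging, model selection, prediction, dilution, data dependent priors, Gaussian processes, communication complexity

## 1. The Design-Free Perspective

It is widely believed that a Bayesian gives up nothing in prediction: whatever a good method achieves, a well chosen prior should achieve too. Le and Clarke (2022) draw this moral from their study of six model averages, but they record two reservations. Their Bayes representation of bagging needs a prior that depends on the data. They also regard the choice of the model list as the main unresolved problem, partly because of dilution, the thinning of prior weight over many similar models.

The two reservations are connected, since which models are similar depends on where the explanatory variable falls. Dilution priors (George, 2010) consult the design, as does the splitting rule of Bayesian additive regression trees (Chipman et al., 2010). So, in regression, do priors placed on nets to obtain optimal rates (Yang and Barron, 1999). We determine for which lists this is necessary, and what it costs not to do it.

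Let $\mathcal X$ be a set and let the model list $\mathcal F$ be any nonempty set of functions $\mathcal X\to[-1,1]$. A *design* is a finitely supported probability $P$ on $\mathcal X$. Finite support avoids measurability questions and only strengthens the lower bounds. The data $\mathcal D_n$ consist of $n$ independent pairs with

$$X_i\sim P,\qquad Y_i=f(X_i)+\xi_i,\qquad \xi_i\sim N(0,1),$$

where $f\in\mathcal F$ and $\xi_i$ is independent of $X_i$. A future pair is written $(X,Y)$. Let $\varphi$ be the standard normal density, $\|g\|_P^2=\int g^2dP$, and $L_f(\mathcal D_n)=\prod_i\varphi(Y_i-f(X_i))$.

A *Bayes model* consists of a probability space $(\Theta,\Pi)$ and working densities $q_\theta(y\mid x)\ge0$, measurable in $(\theta,y)$, with $\int q_\theta(y\mid x)dy\le1$. Any missing mass is an atom at $y=0$, a value that is almost surely never observed. A Bayes model may depend on $\mathcal F$, but not on $P$ or the data. Its densities need not be normal or bounded, and need not come from the list. Put

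$$L_\theta(\mathcal D_n)=\prod_iq_\theta(Y_i\mid X_i),\qquad m=\int L_\theta\,d\Pi,\qquad U=\log(L_f/m).$$

The Bayes model average (BMA) has predictive density $\hat q(y\mid x)=m(\mathcal D_n,(x,y))/m(\mathcal D_n)$. Its excess logarithmic score for the next observation is

$$K_n(P,f)=E\log\frac{\varphi(Y-f(X))}{\hat q(Y\mid X)},\qquad K_n=\sup_{P,\;f\in\mathcal F}K_n(P,f).$$

We set $K_n(P,f)=\infty$ if $m(\mathcal D_n)=0$ with positive probability. For a point predictor $\hat Y$, the excess squared error is

$$R_n=\sup_{P,\;f\in\mathcal F}E\|\hat Y-f\|_P^2 .$$

The plug-in density $\varphi(y-\hat Y(x))$ has worst-case excess score $R_n/2$, so selection and averaging can be compared on either scale.

The following quantity turns out to control $K_n$.

**Definition 1.** An *$(s,\varepsilon)$-sketch* of $\mathcal F$ uses a random seed, whose law does not depend on $f$, to produce functions $g_1,\dots,g_{2^s}:\mathcal X\to[-1,1]$ and an index $j(f)$ for each $f\in\mathcal F$, such that

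$$\Pr\big(|g_{j(f)}(x)-f(x)|\le\varepsilon\big)\ge2/3\qquad\text{for all }f\in\mathcal F,\ x\in\mathcal X .$$

Let $S(\varepsilon)$ be the least integer $s\ge0$ for which such a sketch exists, or $\infty$ if there is none.

Thus $S(\varepsilon)$ is the number of bits that someone who knows $f$ must send to someone who knows $x$, given shared randomness, for the latter to approximate $f(x)$. It is nonincreasing, and $S(1)=0$.

We prove three kinds of results. The first gives the best rate for $K_n$ in terms of $S$, up to logarithmic factors. The second identifies the lists for which uniform consistency is possible. The third exhibits lists on which selection succeeds long before any design-free BMA, or where none succeeds at all.

The closest earlier work concerns privacy. For binary classes, Beimel et al. (2019) characterized pure differentially private learning by random codebooks. Feldman and Xiao (2015) identified their dimension with one-way communication complexity, and Arunachalam et al. (2021) treated real-valued classes. A draw from a posterior with bounded log-likelihood is private (Wang et al., 2015), so these results give lower bounds for such posteriors. Our Prop. 5 is a version of that argument. It does not apply to general Bayes models, in which one observation can change the posterior by an arbitrarily large factor. Props. 2 and 3 overcome this and recover the dependence on $\varepsilon$ up to logarithms.

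Livni and Moran (2020) showed that PAC-Bayes bounds cannot certify the learning of thresholds, and Moran et al. (2023) classified learners that stay close to a prior. Those results constrain the divergence between output and prior, whereas we assume only Bayes' rule and good prediction. Robins and Ritov (1997) gave a missing-data problem in which ignoring an ancillary design prevents uniformly consistent estimation. General bounds for BMA under prior mass conditions are in Ghosal et al. (2008). We know of no earlier characterization of the risk attainable by arbitrary design-free Bayes models.

Sec. 2 gives the rate, Sec. 3 the consistency criterion, and Sec. 4 the comparison with selection. Sec. 5 discusses scope, and three standard lemmas are in the Appendix. The letters $c,C$ denote positive universal constants that may change between occurrences.

## 2. The Best Rate for Bayes Model Averaging

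Our main result is the following.

**Theorem 1.** *Let $\mathcal F$ be any list of functions $\mathcal X\to[-1,1]$.*

*(i) There is one Bayes model such that, for all $n\ge1$ and $0<\varepsilon\le1$,*

$$K_n\le C\Big\{\varepsilon^2+\frac{(1+S(\varepsilon))\log(2/\varepsilon)}{n}\Big\}.$$

*(ii) If any Bayes model has $K_l\le\varepsilon^2$ for all $l\ge n$, where $n\ge1$ and $\varepsilon>0$, then*

$$S(C\varepsilon)\le C(1+n\varepsilon^2)\log(2n).$$

**Remark 1.** Up to logarithms, the best risk is $\varepsilon^2$ where $n\varepsilon^2=S(\varepsilon)$. For instance, suppose $S(\varepsilon)\asymp\varepsilon^{-p}$ as $\varepsilon\to0$. Then (i) gives $K_n=O((\log n/n)^{2/(2+p)})$, and (ii) excludes $K_n=O(n^{-\gamma})$ for every $\gamma>2/(2+p)$.

**Remark 2.** The logarithm in (ii) cannot be removed in general. For the list of constant functions, $S(\varepsilon)\asymp\log(1/\varepsilon)$, while a normal prior gives $K_n=O(1/n)$.

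The proof uses three propositions. The first shows that a posterior based on the square root of the likelihood can be realized within a genuine Bayes model. The risk bound for such posteriors is due to Zhang (2006); see also Walker and Hjort (2001).

**Proposition 1.** *Let $(\Omega,\pi)$ be a probability space and let $g_\omega:\mathcal X\to[-1,1]$ be measurable in $\omega$. Consider the Bayes model with $\Theta=\Omega^2$, $\Pi=\pi\otimes\pi$ and*

$$q_{\omega,\omega'}(y\mid x)=\sqrt{\varphi(y-g_\omega(x))\,\varphi(y-g_{\omega'}(x))}.$$

*For all $n,P,f$ and every probability $\rho$ on $\Omega$,*

$$K_n(P,f)\le2\int\|g_\omega-f\|_P^2\,d\rho+\frac{8\,KL(\rho\|\pi)}n .$$

**Proof.** By Cauchy–Schwarz, $q_{\omega,\omega'}$ integrates to at most one. Write

$$v(\omega)=\|g_\omega-f\|_P^2,\qquad \ell(\omega)=\tfrac12\log(L_{g_\omega}/L_f),\qquad d\hat\pi\propto e^\ell d\pi.$$

The posterior is $\hat\pi\otimes\hat\pi$. Jensen's inequality gives $\log\hat q(y\mid x)\ge\int\log\varphi(y-g_\omega(x))d\hat\pi$, so $K_n(P,f)\le\frac12E\int v\,d\hat\pi$.

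Since $e^{-t}\le1-t/2$ on $[0,1/2]$,

$$Ee^{\ell(\omega)}=\Big(\int e^{-(g_\omega-f)^2/8}dP\Big)^n\le e^{-nv(\omega)/16}.$$

By Jensen's inequality again,

$$\frac n{16}\int v\,d\hat\pi\le\log\int e^{\ell+nv/16}d\pi-\log\int e^\ell d\pi .$$

The first term on the right has nonpositive expectation. Also $-\log\int e^\ell d\pi\le-\int\ell\,d\rho+KL(\rho\|\pi)$, and $E\ell(\omega)=-nv(\omega)/4$. Taking expectations finishes the proof. ■

If $P$ were known, $\pi$ could be uniform on an $\varepsilon$-net of $\mathcal F$ in $L^2(P)$. Prop. 1 would then give the classical rate determined by metric entropy. Theorem 1 says that $S$ replaces the entropy when the prior cannot use $P$.

We turn to the lower bound. If $Z$ is the change in $U$ when one observation is added, then $Ee^{-Z}\le1$, because $\hat q$ integrates to at most one. Hence

$$EZ\ge0,\qquad E|Z|\le EZ+2. \tag{1}$$

These inequalities also hold conditionally on the explanatory variables.

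The hypothesis of Theorem 1(ii) allows arbitrarily large losses on the first $n$ observations. A Bayes model might use those observations to discover the design, and so acquire a design-dependent prior. The next result shows that little can be gained this way, because a design that hides $P$ in a small mixture component postpones those losses until after time $n$.

**Proposition 2.** *Suppose a Bayes model has $K_l\le r<\infty$ for all $l\ge n$. Then there is a Bayes model, with marginal $m'$, such that for all $h\ge n$, all $P$ and all $f\in\mathcal F$,*

$$E\log\frac{L_f(\mathcal D_h)}{m'(\mathcal D_h)}\le Cr\{h+n\log(2n)\}+\tfrac12\log(n+1).$$

**Proof.** Choose $x_0\in\mathcal X$ once and for all, and fix $P$ and $f$. Generate two independent sequences of observations, the first at $x_0$ and the second from the design $P$. Let $U(a,b)$ be $U$ evaluated on the first $a$ observations of the first sequence and the first $b$ of the second. For $a+b\ge n$ put

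$$\alpha(a,b)=E[U(a+1,b)-U(a,b)],\qquad\beta(a,b)=E[U(a,b+1)-U(a,b)].$$

Let $P_t=(1-t)\delta_{x_0}+tP$ and $p_{l,t}(b)=\binom lbt^b(1-t)^{l-b}$. As $m$ is symmetric in the observations, for $l\ge n$ we have

$$K_l(P_t,f)=\sum_{b=0}^lp_{l,t}(b)\{(1-t)\alpha(l-b,b)+t\beta(l-b,b)\}\le r. \tag{2}$$

By (1) and (2), all these increments are integrable and have nonnegative means. So $\Psi(a,b)=E[U(a,b)-U(n,0)]$ is finite and nondecreasing in each argument on $\{a+b\ge n\}$.

*Step 1: $\Psi$ varies little on the line $a+b=l$.* Let $B(t)=\sum_bp_{l,t}(b)\beta(l-b,b)$. By (2), $B(t)\le r/t$. For $t\le t_0=1/(l+1)$ we have $p_{l,t}(b)\le e\,p_{l,t_0}(b)$, because $(1-t_0)^l\ge1/e$. Hence $B(t)\le er/t_0$ on $[0,t_0]$. Since $\int_0^1p_{l,t}(b)dt=1/(l+1)$, integrating $B$ gives

$$\sum_{b=0}^l\beta(l-b,b)\le\Delta_l:=r(l+1)\{e+\log(l+1)\}.$$

The same bound holds for $\alpha$, on exchanging $t$ and $1-t$. By monotonicity,

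$$\Psi(a-1,b+1)-\Psi(a,b)\le\beta(a,b),\qquad\Psi(a+1,b-1)-\Psi(a,b)\le\alpha(a,b).$$

So any two values of $\Psi$ on $a+b=l$ differ by at most $\Delta_l$.

*Step 2: a bound on $\Psi(n,h)$.* Let $N_l$ be Binomial$(l,1/2)$ and put $\bar\Psi_l=E\Psi(l-N_l,N_l)$. Then $\bar\Psi_{l+1}-\bar\Psi_l=K_l(P_{1/2},f)\le r$. Also $\bar\Psi_n\le\Delta_n$, since $\Psi(n,0)=0$. Thus $\bar\Psi_{4h}\le\Delta_n+4hr$.

By Chebyshev's inequality, $h\le N_{4h}\le3h$ with probability at least $1-1/h$. On this event $\Psi(4h-N_{4h},N_{4h})\ge\Psi(n,h)$. Off it, Step 1 gives the lower bound $\Psi(2h,2h)-\Delta_{4h}\ge\Psi(n,h)-\Delta_{4h}$. Therefore

$$\Psi(n,h)\le\Delta_n+4hr+\Delta_{4h}/h\le Cr\{h+n\log(2n)\}. \tag{3}$$

*Step 3: the new prior.* Let $\mathbf y\in\mathbb R^n$ be the first $n$ responses at $x_0$. The posterior $\Pi(\cdot\mid\mathbf y)$ is defined for Lebesgue-almost every $\mathbf y$. Write $m(\cdot\mid\mathbf y)$ for its marginal, so that

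$$\Psi(n,h)=E\log\frac{L_f(\mathcal D_h)}{m(\mathcal D_h\mid\mathbf y)} .$$

Let $\nu=N(0,I+\mathbf 1\mathbf 1^T)$ and define $\Pi'=\int\Pi(\cdot\mid\mathbf y)\nu(d\mathbf y)$, keeping the same working densities. This prior depends on neither $P$ nor $f$.

Compare the true law of $(\mathbf y,\mathcal D_h)$ with the law under which $\mathbf y\sim\nu$ and the responses in $\mathcal D_h$ follow $m(\cdot\mid\mathbf y)$. By the chain rule their divergence is

$$KL\big(N(f(x_0)\mathbf 1,I)\,\|\,\nu\big)+\Psi(n,h).$$

The first term equals $\frac12\{\log(n+1)+(f(x_0)^2-1)n/(n+1)\}$, which is at most $\frac12\log(n+1)$. Integrating out $\mathbf y$ cannot increase the divergence, and (3) finishes the proof. ■

Next we convert a bound on cumulative loss into a sketch. Individual working densities need not resemble the truth, so the codewords are built from simulated responses.

**Proposition 3.** *Suppose a Bayes model has $EU(\mathcal D_h)\le\Lambda$ for all $P$ and all $f\in\mathcal F$, where $\Lambda\ge1$. Then $S(C\sqrt{\Lambda/h})\le8\Lambda$.*

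**Proof.** Let $J=\lceil200(2\Lambda+3)\rceil$. If $h<320J$, the claim follows from $S(1)=0$ when $C$ is large enough. Otherwise put $k=\lfloor h/(2J)\rfloor$ and $\varepsilon^2=80/k$, so that $\varepsilon\le C\sqrt{\Lambda/h}$.

Draw $\theta$ from the prior. Given $\theta$, draw independently for each $x$ an independent sequence of responses from the working distribution at $x$. Let $g(x)$ be the mean of the first $k$ of them, clipped to $[-1,1]$. Let $\pi$ be the law of $g$ on $[-1,1]^{\mathcal X}$ with its product $\sigma$-field. For $f\in\mathcal F$ put $A_g=\{x:|g(x)-f(x)|>\varepsilon\}$.

First let $Q$ be the empirical distribution of any $J$ points, and take $\mathcal D_h$ from the design $Q$. Call an atom $x$ of $Q$ *bad* if it occurs fewer than $k$ times, or if the mean of its first $k$ responses differs from $f(x)$ by more than $\varepsilon$. Under the true law, Chebyshev's inequality shows that each atom is bad with probability at most

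$$4J/h+1/(k\varepsilon^2)\le1/40.$$

So the event $G$ that the bad atoms have $Q$-mass at most $1/20$ has true probability at least $1/2$.

Let $p$ be the probability of $G$ when the responses come from the Bayes model instead. The data processing inequality gives $\Lambda\ge\frac12\log(1/p)-\log2$. These responses can be read off from the sequences that define $g$, and then $G$ implies $Q(A_g)\le1/20$. Hence

$$\pi\{Q(A_g)\le1/20\}\ge p\ge e^{-2\Lambda}/4. \tag{4}$$

Now let $P$ be any design and draw the $J$ points independently from $P$. For a fixed $g$ with $P(A_g)>1/10$, Hoeffding's inequality gives

$$\Pr(Q(A_g)\le1/20)\le e^{-J/200}\le e^{-2\Lambda}/8.$$

Averaging (4) over the points therefore yields

$$\pi\{P(A_g)\le1/10\}\ge1/M,\qquad M=8e^{2\Lambda}.$$

Conditioning $\pi$ on this event gives a probability density $w\le M$ with $\int w(g)P(A_g)d\pi\le1/10$. By Lemma 1, there is one probability density $w_f\le M$ such that

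$$\int w_f(g)\mathbf 1\{x\in A_g\}\,d\pi\le1/10\qquad\text{for every }x.$$

Take $s=\lceil\log_2(2M)\rceil\le8\Lambda$ and let the codebook consist of $2^s$ independent draws from $\pi$. Lemma 2 selects a codeword whose law is within $e^{-2}$ of $w_f\pi$ in total variation. Since $1/10+e^{-2}<1/3$, this is an $(s,\varepsilon)$-sketch. ■

**Proof of Theorem 1.** For (i), define $\pi$ as follows. Among the integers $i\ge0$ with $s_i=S(2^{-i})<\infty$, choose $i$ with probability proportional to $2^{-i}$. Draw $k_i=26i+1$ independent seeds for an $(s_i,2^{-i})$-sketch. Pick one codeword uniformly from each codebook, and let $g$ be their pointwise median. Use the Bayes model of Prop. 1.

Given $f$ and $i$, let $\rho$ fix $i$, draw the seeds as before, and use the indices $j(f)$. Then $KL(\rho\|\pi)\le(k_is_i+i+1)\log2$. By Hoeffding's inequality, the median misses $f(x)$ by more than $2^{-i}$ with $\rho$-probability at most $e^{-k_i/18}\le4^{-i}$. Thus $\int\|g-f\|_P^2d\rho\le5\cdot4^{-i}$ for every $P$, and

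$$K_n\le10\cdot4^{-i}+8(k_is_i+i+1)/n .$$

If $S(\varepsilon)<\infty$, take the largest $i$ with $2^{-i}\ge\varepsilon$. Then $s_i\le S(\varepsilon)$ and $4^{-i}<4\varepsilon^2$, which gives (i).

For (ii), apply Prop. 2 with $r=\varepsilon^2$ and $h=\lceil2(n+\varepsilon^{-2})\log(2n)\rceil$. The resulting Bayes model satisfies the hypothesis of Prop. 3 with $\Lambda=Ch\varepsilon^2$. Hence $S(C\varepsilon)\le Ch\varepsilon^2$, which gives (ii). ■

## 3. Gaussian Process Priors

We now ask only for uniform consistency, and we allow a different Bayes model at each sample size.

We also include squared error. A *normal-error model* is a Bayes model with $\theta=(g,\sigma)$, $\sigma>0$, working distribution $N(g(x),\sigma^2)$, and

$$\sup_x\int g(x)^2d\Pi<\infty.$$

Its point predictor is the posterior mean of $g(x)$. This covers the usual normal BMA over $\mathcal F$ with any proper prior on the error variance.

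The link with kernels comes from averaging the posterior over the data.

**Proposition 4.** *Fix $n$ and a Bayes model. Let $\theta\mapsto T_\theta(x)$ be in $L^2(\Pi)$ for each $x$, with posterior mean $\hat T(x)$. Suppose that for some $u,\eta<\infty$ and all $P,f$,*

$$\Pr(U(\mathcal D_n)\le u)\ge1/2,\qquad E|\hat T(X)-f(X)|\le\eta. \tag{5}$$

*Then for each $f\in\mathcal F$ there is a probability density $w_f\le2e^u$ with respect to $\Pi$ such that*

$$\sup_x\Big|\int w_f(\theta)T_\theta(x)\,d\Pi-f(x)\Big|\le2\eta .$$

**Proof.** Given $P$ and $f$, let $w(\theta)=E[L_\theta/m\mid U\le u]$. This is a probability density, and $w(\theta)\le2e^uE[L_\theta/L_f]\le2e^u$. Moreover,

$$\int wT_\theta(x)d\Pi=E[\hat T(x)\mid U\le u],$$

which is within $2\eta$ of $f$ in $L^1(P)$. Lemma 1 gives one density that works at every $x$. ■

**Theorem 2.** *For a list $\mathcal F$ of functions $\mathcal X\to[-1,1]$, the following are equivalent.*

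*(i) For every $\varepsilon>0$, some Bayes model has $K_n\le\varepsilon$ for some $n$.*

*(ii) One Bayes model has $K_n\to0$.*

*(iii) For every $\varepsilon>0$, some normal-error model has $R_n\le\varepsilon$ for some $n$.*

*(iv) There is a centered Gaussian process $W$ with $\sup_x\operatorname{Var}W(x)\le1$ such that the priors $g=n^{-1/4}W$, with $\sigma=1$, give $K_n\to0$ and $R_n\to0$.*

*(v) For every $\varepsilon>0$ there are bounded maps $x\mapsto\mathbf a(x)$ and $f\mapsto\mathbf b(f)$ into a Hilbert space such that $|f(x)-\langle\mathbf a(x),\mathbf b(f)\rangle|\le\varepsilon$ for all $x,f$.*

*(vi) $S(\varepsilon)<\infty$ for every $\varepsilon>0$.*

**Remark 3.** Suppose one normal-error model has $R_n\to0$. The proof then gives (iv) with covariance proportional to that prior's own kernel $\int g(x)g(x')d\Pi$. So its non-Gaussian features may improve the rate, but they are not needed for uniform consistency.

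**Remark 4.** For sign matrices, the equivalence of (v) and (vi) is known; see Linial and Shraibman (2009). What is new is their equivalence with the statements about Bayes prediction.

**Proof.** Theorem 1(i) gives (vi)$\Rightarrow$(ii). The implications (ii)$\Rightarrow$(i) and (iv)$\Rightarrow$(iii) are immediate. Four implications remain.

*(i)$\Rightarrow$(v).* Given $\eta>0$, choose $A\ge1$ with $E(|\xi|+1-A)_+\le\eta/2$. Then choose $n$ and a Bayes model with $A\sqrt{2K_n}\le\eta/2$. Let $T_\theta(x)$ be the working mean of the response clipped to $[-A,A]$. Pinsker's inequality gives the second condition in (5).

For the first condition, fix any $n+1$ points. Their empirical distribution produces them, in the given order, with probability at least $(n+1)^{-(n+1)}$. So by (1), adding one observation at any point to $n$ observations at any points changes $U$ by at most

$$\Gamma=(n+1)^{n+1}K_n+2$$

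in mean absolute value.

Let $\mathcal D^0$ be an independent sample of size $n$ at a fixed point $x_0$. We can pass from $\mathcal D^0$ to $\mathcal D_n$ in $n$ rounds, each adding one observation and then deleting one. Hence $E|U(\mathcal D_n)-U(\mathcal D^0)|\le2n\Gamma$.

Next, $U(\mathcal D^0)\le-\log m(\mathcal D^0)$, and $m(\mathcal D^0)>0$ Lebesgue-almost everywhere. The true densities of $\mathcal D^0$ have a common integrable envelope, since $|f(x_0)|\le1$. By dominated convergence there is $u_0$ with $\Pr(U(\mathcal D^0)>u_0)\le1/4$ for all $f$. Markov's inequality now gives (5) with $u=u_0+8n\Gamma$. Prop. 4 yields (v) in $L^2(\Pi)$, with $\mathbf a(x)=T_\cdot(x)$, $\mathbf b(f)=w_f$ and $\varepsilon=2\eta$.

*(iii)$\Rightarrow$(v).* Take a normal-error model with $R_n\le\eta^2$, and put $T_\theta=g$. Let $V=\sup_x\int g(x)^2d\Pi$, and choose $A$ with $p=\Pi(1/A\le\sigma\le A)>0$. Jensen's inequality on this event gives

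$$U(\mathcal D_n)\le-\log m(\mathcal D_n)\le\log(1/p)+n\log(A\sqrt{2\pi})+A^2\sum_i(Y_i^2+V/p).$$

Since $EY_i^2\le2$, condition (5) holds for some $u$. Apply Prop. 4 as before.

*(v)$\Rightarrow$(iv).* Take a weighted direct sum of the maps $\mathbf a$ for $\varepsilon=1,1/2,1/3,\dots$. This gives one map with $\|\mathbf a(x)\|\le1$ that serves every $\varepsilon$, with $\|\mathbf b(f)\|\le B_\varepsilon$. Let $W$ have covariance $\langle\mathbf a(x),\mathbf a(x')\rangle$ and put $\tau=n^{-1/4}$. The posterior mean is $\hat Y=\langle\mathbf a(\cdot),\hat{\mathbf b}\rangle$, where $\hat{\mathbf b}$ minimizes

$$\sum_i(Y_i-\langle\mathbf a(X_i),\mathbf b\rangle)^2+\|\mathbf b\|^2/\tau^2 .$$

The posterior variance $v(x)$ is at most $\tau^2$.

We use the leave-one-out argument for kernel methods; see Zhang (2003). Let $\tilde Y$ be the fit with the same $\tau$ after $(X,Y)$ is added to the data. Gaussian updating gives

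$$Y-\hat Y(X)=(1+v(X))(Y-\tilde Y(X)).$$

The $n+1$ residuals of $\tilde Y$ are exchangeable, and their sum of squares is at most the penalized criterion at $\mathbf b(f)$. Therefore

$$1+E\|\hat Y-f\|_P^2\le(1+\tau^2)^2\Big\{1+\varepsilon^2+\frac{B_\varepsilon^2}{n\tau^2}\Big\}.$$

As $\varepsilon$ is arbitrary, $R_n\to0$. The predictive distribution is $N(\hat Y(x),1+v(x))$, so $K_n\le(\tau^2+R_n)/2\to0$.

*(v)$\Rightarrow$(vi).* This is a random projection argument; compare Kremer et al. (1999). Use (v) with error $\varepsilon/9$, scaled so that $\|\mathbf a\|\le1$ and $\|\mathbf b\|\le B$. Let the seed consist of $k$ independent isonormal Gaussian processes $Z_1,\dots,Z_k$, where $B\sqrt{2/k}\le\varepsilon/9$. Each product $Z_i(\mathbf a)Z_i(\mathbf b)$ has mean $\langle\mathbf a,\mathbf b\rangle$ and variance at most $2B^2$.

Round each $Z_i(\mathbf b(f))$ to a point $z_i$ of a fixed finite grid, chosen so that the root mean square rounding error is at most $\varepsilon/9$. The index is $(z_1,\dots,z_k)$, and its codeword is $k^{-1}\sum_iz_iZ_i(\mathbf a(x))$, clipped to $[-1,1]$. The mean absolute error at each $x$ is at most $\varepsilon/3$, and Markov's inequality finishes the proof. ■

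## 4. Comparison With Model Selection

By *selection* we mean predicting with a member of $\mathcal F$ that minimizes the residual sum of squares. Lemma 3 bounds its risk. For the squared error comparison we need one more lower bound.

**Proposition 5.** *Suppose a normal-error model has $\sigma=1$ and $|g|\le1$. If $R_n\le72^{-2}$ for some $n\ge1$, then $S(1/4)\le Cn$.*

**Proof.** For every $g$ we have $\log(L_f/L_g)\le\sum_i(2|\xi_i|+2)$. So $\Pr(U\le8n)\ge1/2$. Prop. 4 gives densities $w_f\le M=2e^{8n}$ with

$$\sup_x\Big|\int w_f\,g(x)\,d\Pi-f(x)\Big|\le1/36.$$

By Lemma 2, an index of $\lceil\log_2(5M)\rceil$ bits specifies a draw whose law is within $e^{-5}<1/72$ of $w_f\Pi$ in total variation. Average $36^2$ independent draws of this kind. At each $x$ the mean absolute error is at most $1/36+2/72+1/36=1/12$. Markov's inequality gives the sketch. ■

Our first example comes from the separation of quantum and classical communication. We use the following case of the main theorem of Gavinsky et al. (2008).

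> Let $d$ be a multiple of 4. A sender holds $z\in\{-1,1\}^d$. A receiver holds $d/4$ disjoint pairs $\{i,j\}$ with signs $s_{ij}$, and is promised that $s_{ij}z_iz_j$ is the same for all pairs. For all large $d$, a one-way protocol with shared randomness that finds this common sign with probability at least $2/3$ must send at least $c\sqrt d$ bits.

**Theorem 3.** *There are universal constants $c,C>0$ for which the following hold.*

*(i) Let $d$ be a multiple of 4, let $\mathcal X$ be the symmetric $d\times d$ matrices of operator norm at most one, and let*

$$\mathcal F=\{x\mapsto v^Txv:\ v\in\{-d^{-1/2},d^{-1/2}\}^d\}.$$

- *Selection has $R_n\le C\sqrt{(\log d)/n}$.*
- *If a Bayes model has $K_l\le c$ for all $l\ge n$, then $n\log(2n)\ge c\sqrt d$.*
- *If a normal-error model with $\sigma=1$ and $|g|\le1$ has $R_n\le c$, then $n\ge c\sqrt d$.*

*(ii) Let $\mathcal X=[0,1]$ and let $\mathcal F$ consist of the stumps $f_t(x)=2\cdot\mathbf 1\{x\ge t\}-1$, $t\in[0,1]$.*

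- *Selection has $R_n\le C\sqrt{\log(2n)/n}$.*
- *Every Bayes model has $K_n\ge c$ for every $n$.*
- *Every normal-error model has $R_n\ge c$ for every $n$.*

**Remark 5.** That the list in (i) can be learned from $O(\log d)$ observations goes back to Aaronson (2007). By Lemma 3, least squares over its convex hull does equally well. So this non-Bayes model average also outperforms every design-free BMA under the logarithmic score.

**Remark 6.** The last claim in (i) needs some restriction on the working likelihood. On a finite list, a uniform prior with $\sigma\to0$ reproduces selection as a point predictor, at the price of a badly calibrated predictive distribution.

**Proof.** For (i), the inequality for matrix Gaussian series (Tropp, 2015, Theorem 4.1.1) gives

$$E\Big\|\sum_i\xi_ix_i\Big\|_{op}\le\sqrt{2n\log(2d)}\qquad\text{for }x_1,\dots,x_n\in\mathcal X.$$

Lemma 3 then gives the bound for selection.

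In the communication problem, let $v=z/\sqrt d$. Let $x$ have entries $x_{ij}=x_{ji}=s_{ij}$ on the receiver's pairs and zeros elsewhere. Then $\|x\|_{op}=1$, and $v^Txv$ is one half of the common sign. A sketch of accuracy $1/4$ therefore solves the problem, so $S(1/4)\ge c\sqrt d$ for large $d$. Apply Theorem 1(ii) with $C\varepsilon=1/4$, and Prop. 5. The remaining values of $d$ are covered by decreasing $c$.

For (ii), stumps produce at most $n+1$ sign patterns on $n$ points. Lemma 3 and the usual bound for a Gaussian maximum give the claim for selection.

It remains to show that $S(1/2)=\infty$, for then statements (i) and (iii) of Theorem 2 fail. This is the known communication bound for comparing two numbers (see Feldman and Xiao, 2015), and we include a short proof.

Draw $t$ uniformly from the midpoints of the dyadic intervals of length $2^{-k}$. For $0\le i<k$, let $x_i$ be the midpoint of the dyadic interval of length $2^{-i}$ containing $t$. Given $x_0,\dots,x_i$, the value $f_t(x_i)$ is a fair sign. So a fixed function is within $1/2$ of $f_t$ at $3k/5$ or more of these points with probability at most $e^{-k/50}$.

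The codeword chosen by an $(s,1/2)$-sketch has this accuracy on an expected fraction at least $2/3$ of the points. It therefore reaches the fraction $3/5$ with probability at least $1/6$. A union bound over the codebook gives $2^se^{-k/50}\ge1/6$ for every $k$, which is impossible. ■

## 5. Concluding Remarks

First, the data dependent priors that Le and Clarke (2022) encountered are sometimes unavoidable. If good logarithmic score is wanted for every design, a prior that ignores the design succeeds exactly on the lists that can be approximated uniformly by a ball in the Hilbert space of a bounded kernel. This excludes every list containing all stumps, such as bounded regression trees or bounded monotone functions.

Second, $S(\varepsilon)$ gives a criterion for choosing a model list. Duplicates leave it unchanged. Models that differ at only a few points can increase it without bound, as stumps do, even when selection remains easy. Up to logarithmic factors, it measures the dilution that no design-free prior can remove.

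These are worst-case statements, so they do not conflict with asymptotic results for a fixed design and a fixed true model. They do not cover joint models in which the prior ties the regression function to the distribution of $X$. We have assumed normal errors and a bounded list. We have not closed the logarithmic gap in Theorem 1, and we have not treated unrestricted Bayes models under criteria weaker than the logarithmic score.

## Appendix A. Supporting Results

For a probability $\pi$, let $\mathcal W_M$ be the set of probability densities with respect to $\pi$ that are bounded by $M$.

**Lemma 1.** *For each $x\in\mathcal X$ let $H_x:\mathcal W_M\to\mathbb R$ be convex and weakly continuous in $L^2(\pi)$. Suppose that for each design $P$ some $w\in\mathcal W_M$ has $\int H_x(w)P(dx)\le\eta$. Then some $w\in\mathcal W_M$ has $H_x(w)\le\eta$ for all $x$.*

**Proof.** The set $\mathcal W_M$ is convex and weakly compact. Apply the minimax theorem (Sion, 1958) to the designs on a finite subset of $\mathcal X$. It shows that the weakly closed sets $\{w:H_x(w)\le\eta\}$ have the finite intersection property. By compactness they have a common point. ■

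**Lemma 2.** *Given $N$ independent draws from $\pi$ and $N$ independent uniform variables, one can select, for each $w\in\mathcal W_M$, a draw whose law is within $e^{-N/M}$ of $w\pi$ in total variation.*

**Proof.** Use rejection sampling. Select the first draw $\omega$ whose uniform variable is at most $w(\omega)/M$, or the first draw if there is none. Conditionally on an acceptance, the selected draw has law $w\pi$. The probability of no acceptance is $(1-1/M)^N\le e^{-N/M}$. ■

**Lemma 3.** *Let*

$$G_n=\sup_{x_1,\dots,x_n}E\sup_{g\in\mathcal F}\frac1n\sum_i\xi_ig(x_i).$$

*Any least squares fit over $\mathcal F$, or over its convex hull, has $R_n\le13G_n$.*

**Proof.** Taking the convex hull leaves $G_n$ unchanged. Let $P_n$ be the empirical design. Minimality gives

$$\|\hat Y-f\|_{P_n}^2\le\frac2n\sum_i\xi_i(\hat Y-f)(X_i),$$

whose expectation is at most $2G_n$. The square is 4-Lipschitz on $[-2,2]$. So symmetrization, contraction, and the comparison of Rademacher with Gaussian averages (Ledoux and Talagrand, 1991) give

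$$E\sup_g\{\|g-f\|_P^2-\|g-f\|_{P_n}^2\}\le8\sqrt{\pi/2}\,G_n .$$

Adding the two bounds finishes the proof. ■
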